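# Sample complexity of $l_1$ system identification when the disturbance sees a noisy copy of the input

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how the sample complexity of $l_1$ identification of FIR systems depends on what the bounded disturbance knows about the input. The number of data points is quadratic in the model order $n$ if the disturbance is independent of the input, and exponential if it may be any function of the input. We ask: How much must the disturbance know to force exponential growth? We let it be an arbitrary bounded function of the input observed in Gaussian noise of variance $\sigma^2$. For every $\sigma$ and every accuracy we determine the sample complexity up to a polynomial factor. The growth rate is explicit, it reduces to the known worst case rate at $\sigma=0$, and it is positive for every finite $\sigma$. For $\sigma\ge1$ the sample complexity lies between $cn^2e^{cn/\sigma^2}$ and $Cn^2e^{Cn/\sigma^2}$. Hence it is quadratic exactly when $\sigma^2$ is at least of order $n$, and polynomial exactly when $\sigma^2$ is at least of order $n/\ln n$. We also find that any $\sigma>0$ removes the accuracy floor of worst case identification.

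**Keywords:** Worst case identification, Sample complexity, FIR models, Randomised inputs, Confidence sets.

## 1 Introduction

This paper is about the number $N$ of data points needed to identify the FIR system

$$y(t)=b_1u(t-1)+\cdots+b_nu(t-n)+e(t),\qquad |u(t)|\le1,\quad |e(t)|\le\delta \tag{1}$$

to a given accuracy in the $l_1$ norm. Two very different answers are known. If $e$ can be any bounded sequence, the set of models which fit the data can have diameter $2\delta$ however long the experiment is. Dahleh, Theodosopoulos and Tsitsiklis (1993) showed that a diameter of $2K\delta$, $K>1$, requires $N=\exp(nI(1/K)+o(n))$, where

$$I(m)=\tfrac{1+m}{2}\ln(1+m)+\tfrac{1-m}{2}\ln(1-m)$$

See also Poolla and Tikku (1994). If instead $e$ is independent of a white random input, least squares has Euclidean error of order $\delta\sqrt{n/N}$, and $N$ of order $n^2$ is enough.

Weyer, Williamson and Mareels (1995) derived a quadratic sample size for uniform convergence of the least squares criterion and contrasted it with the exponential one. They pointed out that the worst disturbance is a function of the input, and they regarded the two settings as too different for the sample sizes to be compared. Their observation suggests a question. How much must the disturbance know about the input before identification becomes exponentially hard?

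To answer it we allow the input to be randomised, and we let the disturbance depend on it only through $u(t)+\sigma v(t)$, where $v$ is white Gaussian noise. The two classical settings are then $\sigma=0$ and $\sigma=\infty$. We show that, up to a polynomial factor, a diameter of $2K\delta$ requires $e^{n\Gamma(\sigma,K)}$ data points, where

$$\Gamma(\sigma,K)=\sup_{x\ge0}\left(\frac xK-\ln\cosh x-\frac{\sigma^2x^2}{2}\right) \tag{2}$$

This is the large deviation rate of $u+\sigma v$ for a random binary $u$. In other words, the noise which blurs the view of the disturbance is worth as much as if it had been added to the input, although it never enters the system. We also locate the transition from quadratic to exponential growth.

Polynomial sample sizes have been obtained earlier by ruling out correlation between input and disturbance. Paganini (1996) and Venkatesh and Dahleh (1997) use deterministic noise sets defined by low correlations. Goldenshluger and Polyak (1993) and Campi and Weyer (2010) use random inputs and allow arbitrary noise which is independent of them. For independent sub-Gaussian noise, near optimal bounds for FIR models are given by Djehiche, Mazhar and Rojas (2021). We are not aware of earlier sample complexity results for $0<\sigma<\infty$.

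Two ideas are borrowed from neighbouring areas. An opponent with a noisy view of the input is the myopic adversary of coding theory (Sarwate (2010)). There a sufficiently noisy view is no better than none (Dey, Jaggi and Langberg (2019)), whereas here no fixed noise level has that effect. The use of a small private dither to test a claimed disturbance comes from dynamic watermarking (Satchidanandan and Kumar (2017)).

Section 2 describes the framework. The growth rate (2) is derived in section 3, and large values of $\sigma$ are treated in section 4. Section 5 concludes, and the longer proofs are in the appendix.

## 2 FIR models with a partly informed disturbance

Let $\theta_0=[b_1,\ldots,b_n]^T$ and $\phi(t)=[u(t-1),\ldots,u(t-n)]^T$. The prediction error of a model $\theta$ is

$$\epsilon(t,\theta)=y(t)-\phi^T(t)\theta$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $l_1$ norm.

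**Framework for Identification**

**F1** The outputs $y(1),\ldots,y(N)$ are given by (1), with $\theta_0\in R^n$ unknown.

**F2** The input $u(1-n),\ldots,u(N-1)$ takes values in $[-1,1]$. It is drawn before the experiment from a distribution chosen by the user.

**F3** The *view* of the disturbance is $\tilde u(t)=u(t)+\sigma v(t)$. The $v(t)$ are iid standard Gaussian and independent of the user's random choices. For $\sigma=\infty$ there is no view.

**F4** The disturbance is any $[-\delta,\delta]^N$-valued function of the whole sequence $\tilde u$ and of independent random variables of its own. The function may depend on $\theta_0$, on the input distribution and on the user's algorithm.

**F5** From the data the user computes a set $S\subset R^n$ of $l_1$ diameter at most $2K\delta$ and an estimate $\hat\theta\in S$.

**End Framework**

All maps are taken to be measurable, and $0<\eta\le1/10$ throughout. We write $\tilde\phi(t)$ for the regressor formed from $\tilde u$.

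**Definition 2.1** *The sample complexity $N^*(n,\sigma,K,\eta)$ is the smallest $N$ for which some input distribution and algorithm give $P(\theta_0\in S)\ge1-\eta$ for every $\theta_0$ and every disturbance allowed by* **F4**.

The disturbance can add noise to its own view, so $N^*$ is nonincreasing in $\sigma$.

## 3 The exponential growth rate

### 3.1 Lower bound

The lower bound adapts the counting argument of Dahleh, Theodosopoulos and Tsitsiklis (1993). The disturbance is a saturated causal filter.

**Theorem 3.1** *Under* **F1-F5** *with $0\le\sigma<\infty$ we have $N^*\ge\frac15e^{n\Gamma(\sigma,K)}$.*

**Proof.** Let $K'>K$ and $g=(K'\delta/n)\chi$, where $\chi$ is a vector of independent random signs. Since $|u(t)|\le1$,

$$Ee^{x\chi^T\tilde\phi(t)}\le\exp\left(n\ln\cosh x+n\sigma^2x^2/2\right)$$

Let $\mathcal A$ be the event that $|g^T\tilde\phi(t)|>\delta$ for some $t\le N$. Chernoff's bound gives $P(\mathcal A)\le2Ne^{-n\Gamma(\sigma,K')}$. Fix a value of $\chi$ for which this inequality holds.

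Consider the two systems $\theta_0=\pm g$, with $e(t)=\mp g^T\tilde\phi(t)$ saturated at $\pm\delta$. Without saturation the output would be $\mp\sigma\sum_ig_iv(t-i)$, and the data would have the same distribution for both systems. Under this common distribution each of the events $g\in S$ and $-g\in S$ has probability at least $1-\eta-P(\mathcal A)$. They are disjoint by **F5**, so $P(\mathcal A)\ge2/5$. Now let $K'$ decrease to $K$. ∎

### 3.2 Upper bound

The disturbance above hides the sign of $\theta_0$, but in doing so it spends part of its range on the noise $\sigma\sum_ig_iv(t-i)$. We now design an experiment in which every disturbance has to pay this price.

Let $0<\sigma<\infty$, let $\mathcal C\subset[-1,1]^n$ be a finite nonempty set of test vectors, and let $r\ge0$. With $C_0$ a large absolute constant, put

$$B=C_0\left(n+r^2+\sigma+\ln(|\mathcal C|/\eta)\right),\qquad \rho=B^{-3},\qquad \beta=\rho\sigma\sqrt B$$

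$$Q=B^{12},\qquad r'=\frac{\max(r,1)}{1-8/B},\qquad M=\left\lceil2Qe^{r'^2/2}\right\rceil$$

For each $s\in\mathcal C$ we draw independent standard Gaussian vectors $w_1,\ldots,w_M\in R^n$. We apply $M$ input blocks of length $n$, such that the regressor at the end of block $j$ is

$$\phi_j=(1-\beta)s+\rho\sigma w_j \tag{3}$$

Only the output belonging to this regressor is used, and its prediction error is denoted $\epsilon_j(\theta)$. The dependence on $s$ is suppressed. If some $|w_j|$ exceeds $\sqrt B$, we apply the zero input instead and return $S=\{0\}$. Thus **F2** holds.

For a probability vector $p$ let $D(p)=\sum_{j=1}^Mp_j\ln(Mp_j)$. The set $S$ consists of the models $\theta$ which pass the following tests for every $s\in\mathcal C$. If there are none, $S=\{0\}$.

**T1** $|\epsilon_j(\theta)|\le\delta$ for all $j$.

**T2** For every real $\lambda$ such that the probability vector $p_j\propto e^{\lambda\epsilon_j(\theta)}$ has $\max_jp_j\le1/Q$, we have

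$$\Big|\sum_jp_jw_j\Big|\le\rho\left(\sqrt{2D(p)}+B^{-2}\right)$$

and the covariance matrix of the $w_j$ under $p$ has no eigenvalue below $1-1/B$.

**T1** is the usual set membership test. **T2** checks that the prediction errors tell no more about the dither than the view could have done.

**Theorem 3.2** *The experiment uses at most $B^{13}|\mathcal C|e^{r^2/2}$ data points, and under* **F1-F4** *we have $P(\theta_0\in S)\ge1-\eta$. For any $\theta_+,\theta_-\in S$ the vector $g=(\theta_+-\theta_-)/2$ satisfies*

$$\max_{s\in\mathcal C}|g^Ts|+\sigma r|g|\le\delta \tag{4}$$

**Proof.** See Appendix A.1. ∎

In the worst case setting, (4) is what we would obtain by applying every regressor within distance $\sigma r$ of $\mathcal C$. Most of these regressors may be far outside the permitted amplitude.

The test vectors come from a version of the covering construction of Dahleh, Theodosopoulos and Tsitsiklis (1993) with polynomial overhead.

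**Lemma 3.3** *For $0\le m\le1$ there is a set $\mathcal C\subset\{-1,1\}^n$ with $|\mathcal C|\le(n+1)^5e^{nI(m)}$ such that $\max_{s\in\mathcal C}g^Ts\ge m\|g\|_1$ for all $g\in R^n$.*

**Proof.** See Appendix A.2. ∎

### 3.3 Sample complexity

**Theorem 3.4** *There is an absolute constant $C$ such that for all $n\ge1$, $K>0$ and $0\le\sigma<\infty$*

$$\tfrac15e^{n\Gamma}\le N^*(n,\sigma,K,\eta)\le\left(n+n\Gamma+\sigma+\ln\tfrac1\eta\right)^Ce^{n\Gamma}$$

*where $\Gamma=\Gamma(\sigma,K)$ is given by (2). In particular $n^{-1}\ln N^*\to\Gamma(\sigma,K)$ as $n\to\infty$.*

**Proof.** The lower bound is Theorem 3.1. For $\sigma>0$ the maximiser in (2) satisfies $1/K=\tanh x+\sigma^2x$. Put $m=\tanh x$ and $r=\sigma x\sqrt n$. Since $I(m)=xm-\ln\cosh x$,

$$m+\sigma r/\sqrt n=1/K,\qquad nI(m)+r^2/2=n\Gamma$$

Apply Theorem 3.2 with the set from Lemma 3.3. As $|g|\ge\|g\|_1/\sqrt n$, (4) gives $\|g\|_1\le K\delta$, so **F5** holds. The number of data points is at most $B^{13}(n+1)^5e^{n\Gamma}$, as required.

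For $\sigma=0$ and $K\ge1$ we have $\Gamma=I(1/K)$. We take $m=1/K$, apply each test vector once and use **T1** alone. For $\sigma=0$ and $K<1$ both bounds are infinite. ∎

| | $\sigma=0$ | $\sigma=1$ | $\sigma=3$ |
|---|---|---|---|
| $K=2$ | 0.131 | 0.063 | 0.013 |
| $K=1$ | 0.693 | 0.255 | 0.050 |
| $K=1/2$ | $\infty$ | 1.087 | 0.200 |

Table 1: The growth rate $\Gamma(\sigma,K)$.

Some values are given in Table 1. From $0\le\ln\cosh x\le x^2/2$ we get

$$\frac1{2K^2(1+\sigma^2)}\le\Gamma(\sigma,K)\le\frac1{2K^2\sigma^2} \tag{5}$$

so the growth is exponential at every fixed $\sigma$.

### 3.4 Remarks

**The accuracy floor disappears.** For $\sigma=0$ no diameter below $2\delta$ can be guaranteed. For fixed $n$ and $\sigma>0$, Theorem 3.4 gives $\ln N^*\sim n/(2\sigma^2K^2)$ as $K\to0$. The smallest diameter attainable with $N$ data points is therefore asymptotic to

$$\frac\delta\sigma\sqrt{\frac{2n}{\ln N}}$$

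**Identification in $H_\infty$.** Theorem 3.2 is not tied to the $l_1$ norm. If **F5** is stated in the $H_\infty$ norm, take for $\mathcal C$ the sinusoids with frequency and phase on a grid of spacing $n^{-2}$. Then $\max_s|g^Ts|\ge(1-o(1))\|g\|_{H_\infty}$, while $|g|\ge\|g\|_{H_\infty}/\sqrt n$. For $\sigma>0$ the growth rate is thus at most $\max(1/K-1,0)^2/(2\sigma^2)$. The proof of Theorem 3.1 with $\chi=[1,\ldots,1]^T$ and a Gaussian tail bound shows that this rate is exact.

## 4 Weakly informed disturbances

The polynomial factor in Theorem 3.4 dominates when $\sigma^2$ is of order $n/\ln n$ or larger. In this section we treat that range. The numbers $K$ and $\eta$ are fixed, and positive constants $c,C,C_1,C_2,n_0$ may depend on them.

**Example.** Let the input be iid random signs, let $\sigma\ge1$, and let $e(t)=\delta\,\mathrm{sign}\sum_{i=1}^n\tilde u(t-i)$. The least squares estimate converges to $\theta_0+Ee(t)\phi(t)$. With $U=n^{-1/2}\sum_{i=1}^nu(t-i)$ and $\Phi$ the standard Gaussian distribution function,

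$$\|Ee(t)\phi(t)\|_1=\delta\sqrt n\,E\left[U(2\Phi(U/\sigma)-1)\right]\ge c\,\delta\sqrt n/\sigma$$

So least squares with this input fails, however long the experiment, when $\sigma^2$ is a small multiple of $n$. ∎

The bias is reduced by the convex criterion

$$V_{N,\lambda}(\theta)=\frac1N\sum_{t=1}^N\cosh\left(\lambda\epsilon(t,\theta)/\delta\right)$$

which corresponds to least squares as $\lambda\to0$ and to minimising the largest error as $\lambda\to\infty$.

**Theorem 4.1 (Upper bound)** *There are $C_1,C_2,n_0$ with the following property. Let $n\ge n_0$, $\sigma^2\ge n/\ln n$, $\lambda=C_1(1+n/\sigma^2)$ and $N=n\lceil ne^{C_2\lambda}\rceil$. If the input is iid random signs, then with probability at least $1-\eta$ every minimiser $\hat\theta$ of $V_{N,\lambda}$ satisfies $\|\hat\theta-\theta_0\|_1\le K\delta$.*

**Proof.** See Appendix A.3. ∎

**Theorem 4.2 (Lower bound)** *For all $n$ and $1\le\sigma\le\infty$ we have $N^*\ge cn^2e^{cn/\sigma^2}$.*

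**Proof.** See Appendix A.4. ∎

### 4.1 Sample complexity

**Corollary 4.3** *For all $n$ and $1\le\sigma\le\infty$*

$$cn^2e^{cn/\sigma^2}\le N^*(n,\sigma,K,\eta)\le Cn^2e^{Cn/\sigma^2}$$

*If $\sigma\ge1$ varies with $n$, then $N^*=O(n^2)$ if and only if $n/\sigma^2=O(1)$, and $N^*$ is polynomially bounded if and only if $n/\sigma^2=O(\ln n)$.*

**Proof.** Only the upper bound remains. For $n<n_0$ use monotonicity and Theorem 3.4 with $\sigma=1$. For $n\ge n_0$ and $\sigma^2\ge n/\ln n$ use Theorem 4.1, with $S$ the $l_1$ ball of radius $K\delta$ around $\hat\theta$. Otherwise $n\le e^{n/\sigma^2}$, and the bound follows from Theorem 3.4 and (5). ∎

**Remark.** Choosing the input by feedback does not remove the exponential growth. If $u(t)$ may depend on past outputs, then for $n\ge9$ causal disturbances still force $N\ge\frac1{100}\exp(cn/(1+\sigma^2))$. This is shown at the end of Appendix A.4.

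## 5 Conclusions

We have placed stochastic and worst case $l_1$ identification in one family of problems, indexed by the noise in the disturbance's view of the input. The growth rate of the sample complexity was found exactly at every noise level. Quadratic growth survives only if the signal to noise ratio of the view is $O(1/n)$. The polynomial factor in Theorem 3.4 is large, so the experiment in section 3.2 is not a practical method. We have not determined the exact power of $n$ when $\sigma^2$ is of order $n/\ln n$, nor the exact growth rate with feedback.

## A Proofs

### A.1 Theorem 3.2

We use three standard facts about standard Gaussian vectors and matrices.

**G1** An $L$-Lipschitz function of such a vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$ (Boucheron, Lugosi and Massart (2013)).

**G2** The smallest singular value of such a $k\times n$ matrix, $k\ge n$, is below $\sqrt k-\sqrt n-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001)).

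**G3** If $Z$ is such an $M\times n$ matrix, $z$ is such a vector in $R^M$, and $T\subset R^M$ lies in the ball of radius $R$ about the origin, then $E\sup_{p\in T}|Z^Tp|\le E\sup_{p\in T}p^Tz+R\sqrt n$ (Chevet's inequality, Gordon (1985)).

For large $C_0$ we have $r'^2\le r^2+2$ and $M\le7B^{12}e^{r^2/2}$. This gives the bound on $N=n|\mathcal C|M$. We also have

$$\sqrt n\le\sqrt B/2,\qquad r'\le\sqrt B,\qquad 2\ln M\le B,\qquad 7M|\mathcal C|e^{-B/8}\le\eta$$

**The true system belongs to $S$.** We analyse the experiment in which (3) is always applied. It agrees with the actual one on event (a) below. Let $v_j$ be the noise in the view of block $j$, and put

$$\zeta_j=\frac{\rho w_j+v_j}{\sqrt{1+\rho^2}},\qquad \xi_j=\frac{w_j-\rho v_j}{\sqrt{1+\rho^2}},\qquad\text{so that}\qquad w_j=\frac{\rho\zeta_j+\xi_j}{\sqrt{1+\rho^2}}$$

The $\zeta_j$ and $\xi_j$ are independent standard Gaussian vectors, and the view of block $j$ is a function of $\zeta_j$. Hence the $\xi_j$ are independent of the whole disturbance sequence, and in particular of the values $e_j=\epsilon_j(\theta_0)$.

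Let $\Delta=\sqrt{B/Q}=B^{-11/2}$. For a given $s$ consider the following events.

(a) $|w_j|\le\sqrt B$ and $|\zeta_j|\le\sqrt B$ for all $j$.

(b) For every $k$, if $J$ indexes the $k$ largest or the $k$ smallest $e_j$ (ties broken by index), then $|k^{-1}\sum_J\xi_j|\le\sqrt{B/k}$, and $k^{-1}\sum_J\xi_j\xi_j^T$ has no eigenvalue below $1-2\sqrt{B/k}$.

(c) $|\sum_jp_j\zeta_j|\le\sqrt{2D(p)}+2\Delta$ for every probability vector with $\max_jp_j\le1/Q$.

By **G1** and **G2** with $t=\sqrt B/2$, (a) or (b) fails with probability at most $6Me^{-B/8}$. For $k<n$ the eigenvalue bound is trivial.

For (c), let $T_i$ be the set of probability vectors with $\max_jp_j\le1/Q$ and $\sqrt{2D(p)}\le i\Delta$. Since $D(p)\le\ln M$, the indices $1\le i\le M$ suffice. By Jensen's inequality, for $x>0$

$$x\,p^Tz\le D(p)+\ln\Big(\frac1M\sum_je^{xz_j}\Big)$$

and the last term has mean at most $x^2/2$. Taking $x=i\Delta$ gives $E\sup_{T_i}p^Tz\le i\Delta$. On $T_i$ we have $|p|\le Q^{-1/2}$. By **G3** and **G1**, $\sup_{T_i}|\sum_jp_j\zeta_j|\le(i+1)\Delta$ except with probability $e^{-B/8}$. For each $p$ we use the smallest $i$ with $p\in T_i$, and (c) follows. Thus (a), (b) and (c) hold for all $s$ with probability at least $1-\eta$.

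Suppose they do. Clearly $\theta_0$ passes **T1**. A vector $p$ in **T2** is monotone in $e_j$, so it is a mixture of the uniform distributions on the sets $J$ in (b). The mixture weights $\alpha_k$ satisfy $\sum_k\alpha_k/k=\max_jp_j\le1/Q$, and hence $\sum_k\alpha_k\sqrt{B/k}\le\Delta$. Therefore $|\sum_jp_j\xi_j|\le\Delta$, and under $p$ the variance of $a^T\xi_j$ is at least $1-3\Delta$ for every unit vector $a$. It follows that

$$\Big|\sum_jp_jw_j\Big|\le\rho\sqrt{2D(p)}+3\Delta,\qquad \mathrm{Var}_p(a^Tw_j)\ge\frac{(\sqrt{1-3\Delta}-\rho\sqrt B)^2}{1+\rho^2}\ge1-\frac1B$$

Since $3\Delta\le\rho B^{-2}$, $\theta_0$ passes **T2**.

**Proof of (4).** This part is deterministic. We use **T2** to bound an entropy from below, and then integrate as in Herbst's argument (Boucheron, Lugosi and Massart (2013)) with the inequalities reversed.

Assume $g\ne0$ and fix $s$. Put $\tau=\sigma|g|$, $x_j=g^Tw_j/|g|$ and $\epsilon_j^\pm=\epsilon_j(\theta_\pm)$. Then $|x_j|\le\sqrt B$ and

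$$\tfrac12(\epsilon_j^--\epsilon_j^+)=g^T\phi_j=(1-\beta)g^Ts+\rho\tau x_j \tag{6}$$

For $0\le t\le2r'$ let $p^\pm_j(t)\propto e^{t\epsilon_j^\pm/\tau}$. By (6), the probability vectors proportional to $p_j^+(t)e^{ax_j}$ run from $p^+(t)$ to $p^-(t)$ as $a$ runs from $0$ to $2\rho t$. Each of their entries differs from $p_j^+(t)$ by a factor between $e^{-1/B}$ and $e^{1/B}$, because $4\rho t\sqrt B\le1/B$.

Let $t_0>0$ be the largest $t\le2r'$ such that no entry of $p^+$ or $p^-$ exceeds $1/Q$ on $[0,t]$. For $t\le t_0$, **T2** applies to both vectors. The derivative in $a$ of the mean of $x_j$ is its variance. By **T2** and the comparison of entries, this variance is at least $(1-1/B)^2$. Hence

$$2\rho t(1-1/B)^2\le\sum_j(p_j^--p_j^+)x_j\le\rho\left(\sqrt{2D(p^+)}+\sqrt{2D(p^-)}+2B^{-2}\right)$$

Let a bar denote the average of a quantity over the two signs. By concavity of the square root,

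$$\bar D(t)\ge(1-6/B)\,t^2/2\qquad\text{for }1/B\le t\le t_0 \tag{7}$$

Let $m^\pm$ be the sample mean of the $\epsilon_j^\pm$, and put

$$F^\pm(t)=\ln\Big(\frac1M\sum_je^{t(\epsilon_j^\pm-m^\pm)/\tau}\Big),\qquad R^\pm=\frac{\max_j\epsilon_j^\pm-m^\pm}{\tau}$$

Direct calculation gives

$$\frac{d}{dt}\frac{F^\pm(t)}t=\frac{D(p^\pm(t))}{t^2},\qquad tR^\pm=F^\pm(t)+\ln\big(M\max_jp_j^\pm(t)\big) \tag{8}$$

Since $F^\pm(t)/t\to0$ as $t\to0$ and $D\ge0$, (7) and (8) give

$$\bar F(t_0)/t_0\ge(1-6/B)\,t_0/2-1/B$$

If $t_0=2r'$, this shows that $\bar R\ge(1-7/B)r'$. If $t_0<2r'$, one of $p^\pm(t_0)$ has an entry equal to $1/Q$, and the same entry of the other is at least $1/(2Q)$. The last term in (8) is then at least $r'^2/2$ for both signs, so again

$$\bar R\ge\Big(1-\frac6B\Big)\Big(\frac{t_0}2+\frac{r'^2}{2t_0}\Big)-\frac1B\ge\Big(1-\frac7B\Big)r'$$

The same argument applies to $-\epsilon_j^\pm$. The average of the two ranges $\max_j\epsilon_j^\pm-\min_j\epsilon_j^\pm$ is therefore at least $2(1-7/B)\tau r'$.

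On the other hand, **T1** gives $\frac12|\epsilon_j^++\epsilon_j^-|+|g^T\phi_j|\le\delta$. By (6) each range is then at most $2\big(\delta-(1-\beta)|g^Ts|+2\rho\tau\sqrt B\big)$. Finally,

$$\beta|g^Ts|+2\rho\tau\sqrt B\le\rho\tau\sqrt B(\sqrt n+2)\le\tau r'/B$$

Combining the bounds gives $|g^Ts|+(1-8/B)\tau r'\le\delta$, which implies (4). ∎

### A.2 Lemma 3.3

Let $d=\lfloor n(1-m)/2\rfloor$. Then

$$2^{-n}\binom nd\ge\frac{e^{-nI(m)}}{n(n+1)}$$

For $d=\lfloor n/2\rfloor$ this is clear. Otherwise it follows from $\binom nd\ge\frac1n\binom n{d+1}$ and the standard bound $2^{-n}\binom nk\ge e^{-nI(1-2k/n)}/(n+1)$ with $k=d+1$.

Fix $g$. If $s$ differs from the sign pattern of $g$ on a set $J$ of size $d$, then $g^Ts=\|g\|_1-2\sum_J|g_i|$. The average of this over the $n$ cyclic shifts of $J$ is $(1-2d/n)\|g\|_1\ge m\|g\|_1$. So at least a fraction $1/n$ of the sets $J$ give $g^Ts\ge m\|g\|_1$. The half space $\{s:g^Ts\ge m\|g\|_1\}$ thus contains at least a fraction $p=e^{-nI(m)}/(n^2(n+1))$ of the cube.

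By Sauer's lemma, half spaces cut out at most $(2^n+1)^{n+1}<e^{(n+1)^2}$ subsets of the cube. Hence $\lceil(n+1)^2/p\rceil$ independent uniform points meet all the above half spaces with positive probability. ∎

### A.3 Theorem 4.1

Take $\delta=1$ and $C_1\ge1$. Put $\varrho=\lambda K/\sqrt n$, and let $p_t\propto e^{\pm\lambda e(t)}$ be a probability vector, so that $p_t\le e^{2\lambda}/N$. We show that with probability at least $1-\eta$, for both signs,

$$W(h)=\sum_tp_te^{h^T\phi(t)}>1\qquad\text{whenever }|h|=\varrho \tag{9}$$

With $h=\pm\lambda(\theta_0-\theta)$ this gives $V_{N,\lambda}(\theta)>V_{N,\lambda}(\theta_0)$ on the sphere $|\theta-\theta_0|=K/\sqrt n$. By convexity $\hat\theta$ lies inside the sphere, which proves the theorem.

Let $E'$ denote expectation given the view and the disturbance. Under this conditioning the $u(t)$ are independent with means $\mu(t)=\tanh(\tilde u(t)/\sigma^2)$. The $\mu(t)$ are iid and symmetric, and $|\mu(t)|\le|\tilde u(t)|/\sigma^2$. Hence $Ee^{x\mu(t)}\le e^{\kappa^2x^2/2}$ with $\kappa=\sqrt2/\sigma$. For $\sigma=\infty$ we have $\mu(t)=0$. Put $\mu_t=E'\phi(t)$ and $\bar\mu=\sum_tp_t\mu_t$.

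*The conditional mean.* Since $\lambda=O(\ln n)$, $N$ is polynomial in $n$. Also $P(|\mu(t)|>1/2)\le2e^{-\sigma^2/16}$. For large $n$ we therefore have $\varrho\le1/4$, and all $|\mu(t)|\le1/2$ except with probability $\eta/4$. For $|\mu|\le1/2$ and $|x|\le1/4$, the function $\ln(\cosh x+\mu\sinh x)$ has second derivative at least $1/2$, so it is at least $\mu x+x^2/4$. Thus

$$E'W(h)\ge1-\varrho|\bar\mu|+\varrho^2/4 \tag{10}$$

*The bias.* For any $x$

$$|\bar\mu|\le x+e^{2\lambda}\sup_{|a|=1}\frac1N\sum_t(a^T\mu_t-x)_+$$

With $x=2\kappa\sqrt\lambda$ each summand has mean at most $2\kappa e^{-2\lambda}$. As in Weyer, Williamson and Mareels (1995), we pick every $n$th term, which splits the sum into $n$ sums of $l=N/n$ iid terms. By symmetrisation and the contraction principle (Boucheron, Lugosi and Massart (2013)), the supremum of each centred average has mean at most $2\sqrt{E|\mu_t|^2/l}\le2\kappa\sqrt{n/l}$. For $C_2\ge4$ we obtain

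$$E|\bar\mu|\le6\kappa\sqrt\lambda\le\frac{9\varrho}{K\sqrt{C_1}}$$

For large $C_1$, Markov's inequality gives $|\bar\mu|\le\varrho/8$ for both signs except with probability $\eta/4$.

*The fluctuation.* Expanding the exponential,

$$W(h)-E'W(h)=\sum_{k\ge1}\frac{\langle h^{\otimes k},T_k\rangle}{k!},\qquad T_k=\sum_tp_t\left(\phi(t)^{\otimes k}-E'\phi(t)^{\otimes k}\right)$$

The products $u(t-i_1)\cdots u(t-i_k)$ at two times are conditionally independent unless the times differ by one of the at most $k^2$ numbers $i_a-i_b$. Each of the $n^k$ entries of $T_k$ therefore has conditional variance at most $k^2e^{2\lambda}/N$. By the Cauchy-Schwarz inequality

$$E\sup_{|h|=\varrho}|W(h)-E'W(h)|\le\frac{e^\lambda}{\sqrt N}\sum_{k\ge1}\frac{k(\varrho\sqrt n)^k}{k!}=\varrho^2\,\frac{n\,e^{\lambda(K+1)}}{\lambda K\sqrt N}$$

For large $C_2$ the supremum is below $\varrho^2/8$ for both signs except with probability $\eta/4$. Together with (10) and the bias bound this gives (9). ∎

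### A.4 Theorem 4.2

We use Assouad's method (Tsybakov (2009)) on a family of systems with bounded frequency response. Take $\delta=1$. Bounded values of $n$ are covered by decreasing $c$, so let $n\ge9$ be large.

*The systems.* Let $k=\lfloor(n-2)/4\rfloor\ge n/9$ and

$$\psi_j(i)=\frac2{\sqrt n}\sin\frac{\pi i}n\cos\frac{4\pi ji}n,\qquad i=1,\ldots,n,\quad j=1,\ldots,k$$

These vectors are orthonormal because $4k+1<n$. The second differences of the window $\sin(\pi i/n)$, extended by zero, have absolute sum at most $4\pi/n$. Its Fourier transform is thus at most $\min(n,\pi^3/(n\omega^2))$ in modulus for $|\omega|\le\pi$. The frequencies $\pm4\pi j/n$ are distinct multiples of $2\pi/n$ modulo $2\pi$. Summing over them gives

$$\sum_j|\hat\psi_j(\omega)|\le(2+\pi^3/12)\sqrt n\le5\sqrt n$$

Let $A=300K$, $\alpha=A/n$ and $\theta_0=g=\alpha\sum_j\chi_j\psi_j$, with independent random signs $\chi_j$. Then $|\hat g(\omega)|\le5A/\sqrt n$ and $\|g\|_1\le G$, where $G=\alpha\sqrt{kn}$ lies between $100K$ and $A$.

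*What a successful algorithm must learn.* The numbers $a_i^2=\sum_j\psi_j(i)^2$ are at most $4k/n$ and sum to $k$. Khintchine's inequality gives $E\|g\|_1\ge\alpha\sum_ia_i/\sqrt3\ge G/(2\sqrt3)$.

Let $s$ be the sign vector of $\hat\theta$. If $g\in S$, then $s^Tg\ge\|g\|_1-4K$. In any case $s^Tg\ge\|g\|_1-2G$. Hence

$$Es^Tg\ge G/(2\sqrt3)-4K-2\eta G\ge G/25 \tag{11}$$

Let $m_j$ be the conditional mean of $\chi_j$ given the data. Then

$$Es^Tg=\alpha E\sum_jm_j\,s^T\psi_j\le\alpha\sqrt n\Big(\sum_jEm_j^2\Big)^{1/2}$$

and (11) yields

$$\sum_jEm_j^2\ge k/625 \tag{12}$$

*The disturbance.* Let $\tau=5A\sigma/\sqrt n$, and suppose first that $\tau\le1$. The disturbance generates an independent stationary Gaussian sequence $v'$ with spectrum $\tau^2-\sigma^2|\hat g(\omega)|^2\ge0$, and forms

$$X(t)=v'(t)-g^T\tilde\phi(t)=\nu(t)-x(t),\qquad x(t)=g^T\phi(t)$$

Whatever $g$ and $u$ are, the $\nu(t)$ are iid Gaussian with mean zero and variance $\tau^2$. Put $e(t)=f(X(t))$, where

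$$f(X)=\int_0^X\frac{dz}{1+q(z)},\qquad q(z)=\pi^2\left(|z|-\tfrac12\right)_+^2$$

Then $|f|<1$, so **F4** holds. Given $g$ and $u$, the outputs $y(t)=x(t)+f(\nu(t)-x(t))$ are independent with densities $P_{x(t)}$. Here

$$P_x(y)=\frac{1+q(X)}{\sqrt{2\pi}\,\tau}\,e^{-(x+X)^2/(2\tau^2)},\qquad X=f^{-1}(y-x)$$

for $|y-x|<1$, and $P_x(y)=0$ otherwise. The function $\sqrt{P_x(y)}$ is continuously differentiable in $x$. Since $\partial X/\partial x=-(1+q(X))$, the Fisher information is

$$J(x)=E\left(\nu\,q(\nu-x)/\tau^2-q'(\nu-x)\right)^2$$

For $|x|\le1/4$ the bracket vanishes unless $|\nu|>1/4$, and its modulus is at most $\pi^2|\nu|^3/\tau^2+2\pi^2|\nu|$. The Cauchy-Schwarz inequality then gives $J(x)\le Ce^{-1/(64\tau^2)}$. For all $|x|\le A$ we have $J(x)\le C/\tau^2\le Cn$.

*The information in the data.* Write $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products, and $H^2(P_x,P_{x'})\le\frac14(x-x')^2\sup J$, with the supremum taken between $x$ and $x'$. If a random sign selects one of two densities $P$ and $P'$, its conditional mean has mean square

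$$\int\frac{(P-P')^2}{2(P+P')}\le H^2(P,P')$$

Conditioning also on the signs other than $\chi_j$ can only increase $Em_j^2$. Hence

$$Em_j^2\le\sum_tE\left[(\alpha\psi_j^T\phi(t))^2J_{j,t}\right] \tag{13}$$

where $J_{j,t}$ is the supremum of $J$ between the two values of $x(t)$ given by $\chi_j=\pm1$.

This interval lies in $[-A,A]$ and has half length at most $A/\sqrt n\le1/8$. Given $u$, Hoeffding's inequality shows that its midpoint exceeds $1/8$ in modulus with probability at most $2e^{-n/(128A^2)}$. As $\sigma\ge1$,

$$E[J_{j,t}\mid u]\le Ce^{-1/(64\tau^2)}+Cne^{-n/(128A^2)}\le Ce^{-cn/\sigma^2} \tag{14}$$

If $\tau>1$, then $n/\sigma^2$ is bounded. We then let $e(t)$ be iid with density $\cos^2(\pi e/2)$ on $[-1,1]$. Its Fisher information is $\pi^2$, so (13) and the final bound in (14) still hold.

Since $\sum_j(\psi_j^T\phi(t))^2\le n$, (12), (13) and (14) give $k/625\le CNe^{-cn/\sigma^2}/n$. This proves the theorem. ∎

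*Inputs chosen by feedback.* Use the same systems, with any finite $\sigma$, and let $e(t)$ be $X(t)$ saturated at $\pm1$. This disturbance is causal. Without saturation $y(t)=\nu(t)$, so the data are independent of $g$ and $Es^Tg=0$. In that experiment $Ee^{zX(t)}\le\exp(z^2(\tau^2+A^2/n)/2)$. The two experiments agree unless some $|X(t)|$ exceeds $1$. By (11) and Chernoff's bound,

$$\frac G{25}\le2G\cdot2N\exp\left(-\frac n{2A^2(1+25\sigma^2)}\right)$$

which proves the remark in section 4.1. ∎
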